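# Reconstructing a k-Manifold from k+1 Coordinates

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that a closed $C^\infty$ manifold $\mathcal M\subset\mathbb R^N$ of dimension $k$ can be reconstructed from a point sample of its image under almost any linear map to $\mathbb R^{k+1}$, although that image may cross itself and have singular points. The algorithm receives $k$, the sample, and an upper bound $\varepsilon$ on the Hausdorff distance between the sample and the image. It is not given the map. If $\varepsilon$ is below a threshold that depends on $\mathcal M$ and the map, the output is a simplicial manifold homeomorphic to $\mathcal M$, together with a piecewise linear approximation of the map. For fixed $k$ the running time on $n$ points is $O(n\log n)$, but the threshold is far too small for practical use. The number $k+1$ cannot be lowered.

## 1 Introduction

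Observations of a system with $k$ degrees of freedom are often modeled as points on a $k$-dimensional manifold $\mathcal M$. Manifold reconstruction asks for a triangulation of $\mathcal M$ computed from those points. Cheng, Dey and Ramos [7] gave the first algorithm that works in every dimension. Later algorithms removed the exponential dependence on the ambient dimension [6] and allowed noise [1]. All of them assume that the recorded coordinates *embed* $\mathcal M$; in [7], self-intersections are set aside in a footnote. An experiment, however, records only some of the coordinates of a system. What is sampled is then a projection of $\mathcal M$, which we call a *shadow*. How many coordinates must be recorded before $\mathcal M$ can be reconstructed?

The usual answer is $2k+1$. By Whitney's argument, almost every linear map to $\mathbb R^{2k+1}$ embeds $\mathcal M$, and the same number governs the delay-coordinate theorems [16, 17]. With $2k$ coordinates a generic shadow is an immersed manifold. Tinarrage [18] recovers the homology of immersed manifolds by attaching to each point an estimate of its tangent space. With fewer coordinates the shadow can have singular points, and these may be unavoidable: if $k$ is a power of two, the projective space $\mathbb{RP}^k$ has no immersion in $\mathbb R^{2k-2}$ [15]. At a singular point, tangent spaces give the wrong answer. The tangent planes of the pinch point $(u,v^2,uv)$ have a whole circle of limits at the origin, so the surface obtained by attaching them gains a cross-cap.

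Two lines of work suggest that fewer coordinates should be enough. First, $k+1$ generic coordinates are injective on a set of full measure [3]. This gives no way to invert the projection when $\mathcal M$ is unknown, and a set of full measure does not determine the topology. Second, a smooth projective variety is the *normalization* of its generic projection to a hypersurface. Gaffney and Wilson [10] carried normalization over to smooth maps, and proved that suitably generic maps are determined up to reparametrization by their images. Theirs is the closest result to ours. It is a uniqueness theorem about the exact image. We know of no earlier algorithm, or finite-sample guarantee, for recovering a general smooth manifold from a singular shadow.

In this paper we prove that $k+1$ coordinates suffice. The algorithm fits polynomial parametrizations to small parts of the sample, and keeps those whose parameters are, up to a small error, both rational and integral over the recorded coordinates. The main step is to show that every such fit is a coordinate chart of the hidden manifold, even at a singular point of the shadow. This is a form of the uniqueness of normalization that tolerates errors, and it requires no classification of singularities. Following an idea of Fefferman, Ivanov, Kurylev, Lassas and Narayanan [9], we then use the charts to build an embedded copy of $\mathcal M$, to which the known algorithms apply.

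**THEOREM 1.1.** *For $k\ge1$ and $d\ge k+1$ there are an algorithm and a constant $E$ with the following property. Let $\mathcal M\subset\mathbb R^N$ be any closed $C^\infty$ $k$-manifold. For almost every linear map $L:\mathbb R^N\to\mathbb R^d$ there is an $\varepsilon_0>0$ such that, given $\varepsilon\le\varepsilon_0$ and any set $S$ of $n$ points within Hausdorff distance $\varepsilon$ of $L(\mathcal M)$, the algorithm computes in time $O(n\log n)$*

*(i) a simplicial complex $T$ homeomorphic to $\mathcal M$, and*

*(ii) a map $f:|T|\to\mathbb R^d$ that is linear on simplices and sends vertices into $S$.*

*For some homeomorphism $h:\mathcal M\to|T|$, the difference $f\circ h-L$ is at most $\varepsilon^{1/E}$, and so is its derivative over each $k$-simplex.*

The algorithm is given neither $L$ nor $N$. The sample may be noisy and need not be evenly spaced. Time is measured on a real RAM, with a constant depending on $k$ and $d$. The result is not practical: the algorithm uses exhaustive search, it attains its time bound by discarding most of the sample, and $\varepsilon_0$ depends on $L$ and on high derivatives of $\mathcal M$.

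The condition $d\ge k+1$ is necessary. In $\mathbb R^{k+1}$, compare the unit sphere with the union of the unit sphere and a smaller concentric one. A linear map to $\mathbb R^d$ with $d\le k$ has a kernel, so it sends both manifolds onto the image of the unit ball.

**Contents.** Section 2 gives definitions and splits Theorem 1.1 into two statements. Section 3 describes the algorithm. Sections 4 and 5 prove the estimates on polynomials that Sections 6–8 use to verify the output. Sections 9–11 show that almost every projection meets the algorithm's hypothesis. Section 12 treats nonlinear measurements and samples for which $\varepsilon$ is not given.

## 2 Definitions and Preliminaries

**Manifold.** Smooth means $C^\infty$. The manifold $\mathcal M$ is compact, nonempty and without boundary, and need not be connected or orientable. We write $B(u,t)$ for a closed ball in $\mathbb R^k$, $B(t)$ for $B(0,t)$, and $B_{\mathbb C}(t)$ for the corresponding ball in $\mathbb C^k$.

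Near $x\in\mathcal M$, some $k$ of the functions $z\mapsto z_i-x_i$ are local coordinates. We denote the inverse parametrization by $\iota_x$, so that $\iota_x(0)=x$. By compactness, the $\iota_x$ can be chosen with a common domain and with derivatives bounded uniformly in $x$.

**Type.** A function has *order at most $q$* at a point if one of its derivatives of order $0,\dots,q$ is nonzero there. The pair $(\mathcal M,L)$ has *type $\mu$* if there are smooth compactly supported functions $\alpha,\beta_i,\gamma_{ij}$ on $\mathbb R^d$ such that, for all $x\in\mathcal M$, $y=Lx$ and $1\le i\le N$:

(T1) $\alpha(y)\,x_i=\beta_i(y)$;

(T2) $x_i^\mu+\sum_{j=1}^{\mu}\gamma_{ij}(y)\,x_i^{\mu-j}=0$;

(T3) the function $\alpha\circ L$ on $\mathcal M$ has order at most $\mu$ at $x$.

At the pinch point $y=(u,v^2,uv)$, for example, the hidden coordinate $v$ satisfies $y_1v=y_3$ and $v^2-y_2=0$.

Subtracting two instances of (T1) gives a constant $K$ with
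$$|\alpha(Lz)|\,\|z-z'\|\le K\|Lz-Lz'\|\qquad(z,z'\in\mathcal M).\tag{1}$$

Theorem 1.1 is the combination of the next two statements.

**THEOREM 2.1.** *For all $k,d,\mu$ there are an algorithm and a constant $E$ for which the conclusion of Theorem 1.1 holds whenever $(\mathcal M,L)$ has type $\mu$.*

**THEOREM 2.2.** *There is a $\mu=\mu(k)$ such that, for every closed smooth $k$-manifold $\mathcal M\subset\mathbb R^N$ and every $d\ge k+1$, the pair $(\mathcal M,L)$ has type $\mu$ for almost every $L$.*

**Sizes.** The algorithm uses a degree $r$ and a scale $\rho$ that tends to $0$ with $\varepsilon$. The letter $C$ denotes positive constants that depend only on $k,d,\mu$, and **not on $r$**. A quantity is

- *mild* if it is at most $K\log^K(1/\rho)$, where $K$ may depend on $r$, $\mathcal M$ and $L$;
- *moderate* if it is at most $\rho^{-C}$;
- *appreciable* if it is at least $\rho^{C}$;
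- *negligible* if it is at most $\rho^{r/C-C}$.

These terms refer to absolute values. We write $X\approx Y$ if $X-Y$ is negligible. A negligible quantity stays negligible if we multiply it by a moderate one or take its $C$-th root. A ball is appreciable if its radius is. *Near $0$* means on an appreciable ball centered at $0$, which may shrink from one statement to the next.

The proof involves finitely many constants $C$. We choose $r$ after all of them, so that $\rho^{\sqrt r}$ is far above every negligible bound and far below every appreciable one. We then take $\varepsilon_0$, and hence $\rho$, sufficiently small. In particular, mild quantities are at most $\rho^{-1/2}$.

**Embedded Reconstruction.** The *reach* of a submanifold is the minimum of its local feature size. We use the following theorem of Boissonnat and Ghosh [6]; see also [5, Chapter 8]. Its constants depend only on $k$.

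Let $X\subset\mathbb R^D$ be a closed smooth $k$-manifold. Let $Y_0\subset X$ be $\delta$-separated and $2\delta$-dense, where $\delta/\operatorname{reach}(X)$ is below a suitable constant. From $Y_0$ and the tangent spaces at its points, one can compute a complex with vertex set $Y_0$ in time polynomial in $|Y_0|$ and $D$. Nearest-point projection maps this complex homeomorphically onto $X$. Its simplices have diameter $O(\delta)$ and make angles $O(\delta/\operatorname{reach}(X))$ with the tangent spaces at their vertices.

Small noise can be removed as in [1].

**LEMMA 1.** *Let $\delta$ be sufficiently small in terms of $k$. Suppose that $X\subset\mathbb R^D$ has reach at least $\sqrt\delta$, and that a finite set $Y$ is within Hausdorff distance $\delta^4$ of $X$. In time polynomial in $|Y|$ and $D$ one can compute a complex $T$ with vertices in $Y$ for which there is a homeomorphism $X\to|T|$. This homeomorphism differs from the identity by $O(\sqrt\delta)$, both in value and in derivative over each $k$-simplex.*

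*Proof.* Take a maximal $\delta$-separated set $Y_0\subseteq Y$. For $y\in Y_0$, let $x$ be the nearest point of $X$, and let $F$ be the flat through $y$ parallel to the tangent space at $x$. The points of $Y$ within $\delta^2$ of $y$ lie within $O(\delta^{7/2})$ of $F$. They also come that close to every point of $F$ within $\delta^2/2$ of $y$ [11]. Choose $k$ of them, each as far as possible from the flat spanned by $y$ and the earlier choices. Each such distance is at least $\delta^2/3$, so the resulting flat $F'$ makes an angle $O(\delta^{3/2})$ with $F$.

In the ball of radius $\delta/2$ about $y$, use a cutoff function to interpolate between the identity and a small rigid motion that takes $x$ to $y$ and the tangent flat at $x$ to $F'$. Doing this for all $y$ gives a diffeomorphism $\Theta$ of $\mathbb R^D$. The map $\Theta-\mathrm{id}$ and its first two derivatives are $O(\delta^{5/2})$, $O(\delta^{3/2})$ and $O(\delta^{1/2})$. Hence $\Theta(X)$ has reach at least $\sqrt\delta/2$ [8, Theorem 4.19]. It contains $Y_0$, and its tangent spaces there are known. Apply the theorem above to $\Theta(X)$. ∎

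## 3 Algorithm

The algorithm depends on constants $e_0,e,r,E$, chosen in this order as functions of $k,d,\mu$. Put
$$\rho=\varepsilon^{1/E},\qquad s=\rho^{e_0},\qquad \sigma=\rho^{e},\qquad\delta=\sigma^{1/10}.$$
The constants $C$ will not depend on $e$. We take $E\ge r+1$, so that $\varepsilon\le\rho^{r+1}$.

**Charts.** A *grid polynomial* has degree at most $r$, and its coefficients are multiples of $\rho^{r+1}$ of absolute value at most $\log(1/\rho)$. A *chart* is a map $P:\mathbb R^k\to\mathbb R^d$ whose components are grid polynomials, and for which there are grid polynomials $a,b_i,c_{ij}$ on $\mathbb R^d$ with the following properties.

(C1) Every point of $P(B(\rho))$ is within $\rho^r$ of $S$.

(C2) For $u\in B(\rho)$, $y=P(u)$ and $1\le i\le k$,
$$|a(y)u_i-b_i(y)|\le\rho^r,\qquad\Big|u_i^\mu+\sum_{j=1}^\mu c_{ij}(y)u_i^{\mu-j}\Big|\le\rho^r .$$

(C3) The polynomial $a\circ P$ has a coefficient of degree at most $\mu$ whose absolute value is at least $\rho$.

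**Matches.** A *match* of a chart $R$ in a chart $P$ is a point $u\in B(s)\cap\sigma\mathbb Z^k$ such that every point of $R(B(\sigma))$ is within $\rho^{\sqrt r}$ of $P(B(u,\sqrt\sigma))$. We compare a whole piece of $R$ with $P$ because the single point $R(0)$ may lie on several sheets of the shadow.

Fix a smooth function $\chi:\mathbb R^k\to[0,1]$ that equals $1$ on $B(1/3)$ and vanishes outside $B(1/2)$. Put $\theta(u)=\chi(u/s)\,(1,u)\in\mathbb R^{k+1}$. The steps are as follows.

1. Thin $S$ to one point in each occupied cube of a grid of side $\rho^{r+1}$.
2. List all charts.
3. For each ordered pair of charts $R,P$, record a match $u(R,P)$ if one exists.
4. Scan the charts in any order. Make $R$ a *landmark* unless $\|u(R,P)\|\le s/8$ for an earlier landmark $P$. Let $P_1,\dots,P_J$ be the landmarks.
5. For each chart $R$, let $p_R$ be a point of $S$ nearest to $R(0)$, and form
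$$y_R=\big(p_R,\ \theta(u(R,P_1)),\dots,\theta(u(R,P_J))\big)\in\mathbb R^{d+(k+1)J}.$$
A block is zero if the match does not exist. It suffices to evaluate $\theta$ to accuracy $\sigma$.
6. Apply Lemma 1 to $Y=\{y_R\}$. Output the complex $T$ and its projection $f$ to the first $d$ coordinates.

**Running Time.** Step 1 takes time $O(n\log n)$ by sorting. The number of points left and the number of grid polynomials are polynomial in $1/\rho$. Each test in steps 2 and 3 is a first-order sentence over the reals with bounded degree and a bounded number of variables, so it can be decided in polynomial time [4]. Thus steps 2–6 take time $O(\rho^{-E_0})$, where $E_0$ depends only on $k,d,\mu$. With $E=\max(r+1,2E_0)$ this is $O(\varepsilon^{-1/2})$.

By (1) and (T3), $L$ is not constant on a component of $\mathcal M$. The shadow therefore contains a connected set of positive diameter, so $n\ge\varepsilon^{-1/2}$ for small $\varepsilon$. The total time is $O(n\log n)$.

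**Correctness.** Assume through Section 8 that $(\mathcal M,L)$ has type $\mu$. We show that each chart $P$ is approximately $L\circ\Phi_P$ for an embedding $\Phi_P$ of a ball into $\mathcal M$ (Section 6), that matches compute the changes of coordinates (Section 7), and that $Y$ is close to an embedded copy of $\mathcal M$ (Section 8).

## 4 Small Polynomials

A *mild polynomial* is a real polynomial on $\mathbb R^k$ with mild coefficients and with degree bounded independently of $\rho$. It is *visible* if its maximum absolute value on $B(\rho)$ is appreciable. The degree may depend on $r$. The point of the next lemma is that the exponents do not.

**LEMMA 2.** *Let $g$ be a mild polynomial.*

*(i) It is visible if and only if it has an appreciable coefficient of degree at most $C$. In that case $\max_{B(u,t)}|g|\ge\rho^Ct^C$ for all $t\le1$ and all $u$ near $0$.*

*(ii) Suppose that $g$ is visible, that $w$ is a function with a moderate Lipschitz constant, and that $gw\approx0$ near $0$. Then $w\approx0$ near $0$.*

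*(iii) If $g\approx0$ on an appreciable ball contained in $B(\rho)$, then $g\approx0$ on $B_{\mathbb C}(\rho)$.*

*Proof.* Norms on polynomials of bounded degree are equivalent. Hence a Taylor coefficient of $g$ of degree $i$ at $u$ is at most a constant times $t^{-i}\max_{B(u,t)}|g|$.

(i) Suppose $\max_{B(\rho)}|g|\ge\rho^q$ for an integer $q$. The terms of degree greater than $q$ contribute at most $\rho^{q+1/2}$, so a coefficient of degree at most $q$ is appreciable. Conversely, if such a coefficient is appreciable, the corresponding derivative remains appreciable near $0$. The bound on Taylor coefficients then gives the stated inequality, and with it visibility.

(ii) Let $|gw|\le\nu$, and write the bound in (i) as $\rho^Ct^q$. Take $t=\nu^{1/(q+1)}$. Every $u$ near $0$ is within $t$ of a point where $|w|\le\rho^{-C}\nu/t^q=\rho^{-C}t$. So $|w(u)|$ is at most a moderate multiple of $t$, which is negligible.

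(iii) Suppose $|g|\le\rho^p$ on a ball of radius $\rho^C$, and expand $g$ about its center. The coefficients of degree at most $p/(2C)$ are $O(\rho^{p/2})$. The others are mild, so their terms contribute at most a mild multiple of $\rho^{p/(2C)}$ on $B_{\mathbb C}(\rho)$. Both bounds are negligible if $\rho^p$ is. ∎

## 5 Approximate Division

A quotient of holomorphic functions that satisfies a monic equation is holomorphic. We need the corresponding statement for an equation that holds only approximately.

**LEMMA 3.** *Let $f,g,h_1,\dots,h_\mu$ be mild polynomials, with $g$ visible. Suppose that*
$$f^\mu+\sum_{j=1}^\mu h_jf^{\mu-j}g^j\approx0$$
*on an appreciable ball contained in $B(\rho)$. Then near $0$ there is a smooth real function $\varphi$ with $f\approx g\varphi$. The function $\varphi$ and its first two derivatives are moderate.*

*Proof.* By Lemma 2(iii), the relation holds on $B_{\mathbb C}(\rho)$. Let $K$ be a mild bound for $2+2\sum|h_j|$ there. Wherever $|f|\ge K|g|$, the left side has modulus at least $|f|^\mu/2$. Hence there is a negligible $\nu>0$ with
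$$|f|\le K|g|+\nu\quad\text{on }B_{\mathbb C}(\rho).\tag{2}$$

Write $u=(u',t)$, where $t$ is the last coordinate. By Lemma 2(i), after a real rotation, $g(0,t)=\sum g_it^i$ has a coefficient with $|g_j|\ge\rho^A$ and $j\le q$. Here $A$ and $q\ge1$ depend only on $k,d,\mu$.

Consider the radii $R=\rho^b$ with $b\ge A+2$. The terms $|g_i|R^i$ with $i>q$ sum to at most $\rho|g_j|R^j$. Two nonzero terms among the first $q+1$ have a ratio between $\rho$ and $1/\rho$ only for $b$ in an interval of length at most $2$. So for some $b\le A+2+(q+1)^2$, a single term, of degree $p\le q$, exceeds the sum of all the others by a factor of order $1/\rho$. This term is appreciable, and it dominates throughout the annulus $R/4\le|t|\le R$.

It still dominates in $g(u',t)$ when $u'$ lies in a sufficiently small appreciable complex ball. For such $u'$, the function $g(u',\cdot)$ is appreciable on the annulus. By Rouché's theorem it has exactly $p$ zeros $t_1,\dots,t_p$ in $|t|\le R$, all with $|t_l|<R/4$. Define
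$$\varphi(u',t)=\frac1{2\pi i}\oint_{|\zeta|=R}\frac{f(u',\zeta)}{g(u',\zeta)}\,\frac{d\zeta}{\zeta-t},\qquad|t|\le R/2 .$$
This function is holomorphic, moderate, and real at real points. Cauchy's estimates bound its derivatives near $0$.

Fix $u'$. The minimum principle, applied to $g/\prod_l(t-t_l)$, gives $|g|\ge\rho^C\prod_l|t-t_l|$ for $|t|\le R$. Let $U$ be the union of the open discs of radius $\nu^{1/q}$ about the zeros. Outside $U$ we have $|g|\ge\rho^C\nu$, so $f/g$ is moderate there by (2).

Now apply Cauchy's formula to $f/g$ on the disc $|\zeta|\le R$ with $U$ removed. For $|t|=R/2$, it expresses $f/g-\varphi$ as an integral over $\partial U$. The integrand is moderate and the length of $\partial U$ is negligible. Thus $f\approx g\varphi$ on the circle $|t|=R/2$. By the maximum principle, the same holds inside it. ∎

## 6 Lifting Charts

We first check that there are enough charts.

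**LEMMA 4.** *For every $x\in\mathcal M$ there is a chart $P$ with $P\approx L\circ\iota_x$ on $B(\rho)$.*

*Proof.* Each local coordinate $u_i$ is an ambient coordinate minus a constant. Substituting this into (T1) and (T2) gives exact identities of the form (C2) for $L\circ\iota_x$, with smooth coefficients and with $\alpha$ in the role of $a$. Replace $L\circ\iota_x$ by its Taylor polynomial of degree $r$ at $0$, and the coefficient functions by theirs at $Lx$. All resulting coefficients are bounded uniformly in $x$, so we can round to grid polynomials.

The errors on $B(\rho)$ are $O(\rho^{r+1})$, and so is the distance from any point of the shadow to the thinned sample. This gives (C1) and (C2). By (T3) and compactness, some Taylor coefficient of $\alpha\circ L\circ\iota_x$ of degree at most $\mu$ is bounded away from zero. This gives (C3). ∎

For the rest of the section, let $P$ be an arbitrary chart. All bounds are uniform in $P$. By (C1), for each $u\in B(\rho)$ we can choose $x(u)\in\mathcal M$ with $Lx(u)\approx P(u)$. The choice need not be continuous.

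Let $g_P,f_i,h_{ij}$ be the Taylor polynomials of degree $r$ at $0$ of $\alpha\circ P$, $\beta_i\circ P$ and $\gamma_{ij}\circ P$. They are mild, and they differ negligibly from those functions on $B(\rho)$. By (T1) and (T2),
$$g_P(u)\,x_i(u)\approx f_i(u),\qquad x_i(u)^\mu+\sum_jh_{ij}(u)\,x_i(u)^{\mu-j}\approx0\qquad(u\in B(\rho)).\tag{3}$$

**LEMMA 5.** *The polynomial $g_P$ is visible.*

*Proof.* By (C3) and Lemma 2(i), $a\circ P$ is appreciable on some appreciable ball $B'\subseteq B(\rho)$. On $B'$, (C2) gives $u\approx(b/a)(P(u))$, where $b=(b_1,\dots,b_k)$. Thus, up to a negligible error,
$$\|u-u'\|\le\rho^{-C}\|x(u)-x(u')\|\qquad(u,u'\in B').$$
It follows that for appreciable $t$, the points $x(u)$ include at least $\rho^{C_0}t^{-k}$ that are pairwise $t$ apart. The constant $C_0$ does not depend on $t$.

Take $t=\rho^{\mu(C_0+1)}$, and suppose that $|g_P|\le t$ on $B(\rho)$. The open balls of radius $t/2$ about those points cut out disjoint subsets of $\mathcal M$. Their total volume is $\Omega(\rho^{C_0})$, and $|\alpha\circ L|=O(t)$ on them.

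On the other hand, (T3) lets us cover $\mathcal M$ by finitely many coordinate boxes, in each of which some derivative $\partial_1^j(\alpha\circ L)$ with $j\le\mu$ is bounded away from zero. On a line in the first coordinate direction, the set where $|\alpha\circ L|=O(t)$ then has length $O(t^{1/\mu})$, by the mean value theorem for divided differences. So its volume in $\mathcal M$ is $O(t^{1/\mu})=O(\rho^{C_0+1})$. This is a contradiction. ∎

**LEMMA 6.** *Near $0$ there is a smooth map $\Phi_P$ into $\mathcal M$, with moderate first and second derivatives, such that $L\circ\Phi_P\approx P$.*

*Proof.* Multiply the second relation in (3) by $g_P^\mu$ and substitute the first. The result is the hypothesis of Lemma 3 for $f_i$ and $g_P$. We obtain a map $\varphi=(\varphi_1,\dots,\varphi_N)$ with $g_P(u)(\varphi(u)-x(u))\approx0$ near $0$. Hence
$$g_P\cdot\operatorname{dist}(\varphi,\mathcal M)\approx0,\qquad g_P\cdot\|L\varphi-P\|\approx0 .$$
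The second factors have moderate Lipschitz constants, so both are negligible near $0$ by Lemma 2(ii). Let $\Phi_P$ be $\varphi$ followed by nearest-point projection to $\mathcal M$. ∎

It remains to exclude folds and other singularities of $\Phi_P$. To do so we divide a second time, now using the chart's own equations.

**LEMMA 7.** *The constant $e_0$ can be chosen so that, for every chart $P$, the map $\Phi_P$ embeds $B(2s)$ and satisfies $L\circ\Phi_P\approx P$ there. Both $\Phi_P$ and its inverse have moderate Lipschitz constants and second derivatives. For $u\in B(s)$ and $t\le s$, the set $\Phi_P(B(u,t))$ contains all points of $\mathcal M$ within $\rho^Ct$ of $\Phi_P(u)$.*

*Proof.* We use one observation twice. Suppose that $\psi$ and $\omega$ have moderate first and second derivatives, and that $\psi\circ\omega\approx\mathrm{id}$ on an appreciable ball about $u_0$. Difference quotients give $\|D(\psi\circ\omega)(u_0)-I\|\le1/2$. Hence $D\omega(u_0)$ has a moderate inverse.

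Let $x=\Phi_P(0)$ and $\omega=\iota_x^{-1}\circ\Phi_P$. Restrict $\omega$ to an appreciable ball $B(s')\subseteq B(\rho)$ that it maps into $B(\rho)$. Let $Q$ be the Taylor polynomial of degree $r$ of $L\circ\iota_x$ at $0$, so that $Q\circ\omega\approx P$. The polynomials $\tilde a=a\circ Q$, $\tilde b_i=b_i\circ Q$ and $\tilde c_{ij}=c_{ij}\circ Q$ are mild. On $B(s')$, (C2) becomes
$$\tilde a(\omega(u))\,u_i\approx\tilde b_i(\omega(u)),\qquad u_i^\mu+\sum_j\tilde c_{ij}(\omega(u))\,u_i^{\mu-j}\approx0.\tag{4}$$

By Lemma 2(i) for $a\circ P$, there is a point $u_0\in B(s'/2)$ at which $\tilde a\circ\omega$ is appreciable. In particular $\tilde a$ is visible. Also $(\tilde b/\tilde a)\circ\omega\approx\mathrm{id}$ on an appreciable ball about $u_0$. By the observation and the inverse function theorem, the image of $\omega$ contains an appreciable ball. On that ball, (4) gives
$$\tilde b_i^{\,\mu}+\sum_j\tilde c_{ij}\,\tilde b_i^{\,\mu-j}\,\tilde a^{\,j}\approx0 .$$

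Lemma 3 now provides a map $\psi$ with $\tilde a\psi\approx\tilde b$ near $0$. Since $\omega(0)=0$, it follows from (4) that $(a\circ P)\cdot(\psi\circ\omega-\mathrm{id})\approx0$ near $0$. By Lemma 2(ii), $\psi\circ\omega\approx\mathrm{id}$ near $0$. So $D\omega(0)$ has a moderate inverse. The second derivatives of $\omega$ are moderate, and the inverse function theorem gives all the assertions on an appreciable ball. ∎

## 7 Matching Charts

Call $x_R=\Phi_R(0)$ the *center* of the chart $R$. The algorithm cannot see the centers, but matches tell it their coordinates in other charts.

**LEMMA 8.** *For $e$ sufficiently large, the following hold.*

*(i) Every point of $\mathcal M$ is negligibly close to a center.*

*(ii) If $x_R\in\Phi_P(B(s/2))$, then $R$ has a match in $P$.*

*(iii) Every match $u$ of $R$ in $P$ satisfies $\|\Phi_P(u)-x_R\|\le\rho^{-C}\sqrt\sigma$.*

*Proof.* (i) Let $P$ be the chart that Lemma 4 provides for $x$. Then $L\Phi_P\approx L\iota_x$ near $0$, so (1) gives $g_P\cdot\|\Phi_P-\iota_x\|\approx0$. By Lemmas 5 and 2(ii), $x_P\approx x$.

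(ii) Let $u$ be a point of $\sigma\mathbb Z^k$ nearest to $\Phi_P^{-1}(x_R)$. By Lemma 7,
$$\Phi_R(B(\sigma))\subseteq\Phi_P(B(u,\rho^{-C}\sigma))\subseteq\Phi_P(B(u,\sqrt\sigma)).$$
Applying $L$ shows that $u$ is a match.

(iii) By Lemmas 5 and 2(i), there is a $w\in B(\sigma)$ with $|g_R(w)|\ge\rho^C\sigma^C$. Since $u$ is a match, some $u'\in B(u,\sqrt\sigma)$ satisfies $\|R(w)-P(u')\|\le\rho^{\sqrt r}$. Put $z=\Phi_R(w)$ and $z'=\Phi_P(u')$. As $r$ is chosen after $e$, we have
$$\|Lz-Lz'\|\le2\rho^{\sqrt r},\qquad|\alpha(Lz)|\ge\tfrac12\rho^C\sigma^C,$$
and (1) gives $\|z-z'\|\le\sigma$. The Lipschitz bounds for $\Phi_R$ and $\Phi_P$ finish the proof. ∎

## 8 Algorithm Output

Write $\Phi_j$ for $\Phi_{P_j}$. Define $\Psi_j:\mathcal M\to\mathbb R^{k+1}$ by $\Psi_j(\Phi_j(u))=\theta(u)$ for $u\in B(2s)$, and $\Psi_j=0$ elsewhere. Put $\Psi=(L,\Psi_1,\dots,\Psi_J)$.

**LEMMA 9.** *The map $\Psi$ is a smooth embedding with moderate derivative. Its image has appreciable reach, and lies within Hausdorff distance $\rho^{-C}\sqrt\sigma$ of $Y$.*

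*Proof.* If $x_R\in\Phi_j(B(s/16))$, then by Lemma 8 the match $u(R,P_j)$ exists and has norm at most $s/8$. So no later landmark has its center in $\Phi_j(B(s/16))$. The landmark centers are therefore appreciably separated, and $J$ is moderate. Hence $\Psi$ has moderate first and second derivatives.

By step 4 and Lemma 8(iii), every center is within $\rho^{-C}\sqrt\sigma$ of some $\Phi_j(B(s/8))$. By Lemmas 8(i) and 7, the sets $\Phi_j(B(s/4))$ cover $\mathcal M$.

Let $x=\Phi_j(u)$ with $\|u\|\le s/4$, so that $\Psi_j(x)=(1,u)$. Suppose $t=\|\Psi(x')-\Psi(x)\|\le1/2$. Then $x'=\Phi_j(u')$ for some $u'$ with $\chi(u'/s)\ge1-t$, and $\|u'-u\|\le2t$. It follows that
$$\|x'-x\|\le\rho^{-C}\|\Psi(x')-\Psi(x)\|.$$
This also holds when $t>1/2$, because $\mathcal M$ is bounded. Thus $\Psi$ is an embedding. By Taylor's formula, the distance from $\Psi(x')$ to the tangent flat at $\Psi(x)$ is at most $\rho^{-C}\|\Psi(x')-\Psi(x)\|^2$. So the reach is appreciable [8, Theorem 4.18].

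Finally, compare $y_R$ with $\Psi(x_R)$. Their first blocks differ negligibly. If $u=u(R,P_j)$ exists, the corresponding block of $y_R$ is $\Psi_j(\Phi_j(u))$. By Lemma 8(iii), this is within $\rho^{-C}\sqrt\sigma$ of $\Psi_j(x_R)$. If no match exists, both blocks are zero by Lemma 8(ii). Since $J$ is moderate, $\|y_R-\Psi(x_R)\|\le\rho^{-C}\sqrt\sigma$. Together with Lemma 8(i), this bounds the Hausdorff distance. ∎

*Proof of Theorem 2.1.* The exponents in Lemma 9 do not depend on $e$. For large $e$, therefore, $\Psi(\mathcal M)$ has reach at least $\sqrt\delta$ and lies within Hausdorff distance $\delta^4=\sigma^{2/5}$ of $Y$. Lemma 1 gives a homeomorphism $h_0:\Psi(\mathcal M)\to|T|$. Put $h=h_0\circ\Psi$.

The first block of $\Psi$ is $L$. Hence $f\circ h-L$ and its derivative are at most $\rho^{-C}\sqrt\delta$, which for large $e$ is at most $\rho=\varepsilon^{1/E}$. The vertices are sent to the sample points $p_R$. The running time was bounded in Section 3. ∎

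## 9 Generic Parameters

We turn to Theorem 2.2. The manifold is arbitrary and only the linear map may vary, so we cannot perturb high derivatives freely. The arguments in this section follow the method of Mather's work on generic projections [13].

**LEMMA 10.** *Let $g_1,\dots,g_J$ be smooth functions of $(x,\lambda)$ on an open subset of $X\times\mathbb R^p$, where $X$ is a manifold. For almost every $\lambda$, at every common zero $(x,\lambda)$,*
$$\sum c_j\,d_xg_j=0\quad\Longrightarrow\quad\sum c_j\,d_\lambda g_j=0 .$$

*Proof.* For $I\subseteq\{1,\dots,J\}$, let $Z_I$ be the manifold on which the $g_i$, $i\in I$, vanish and have independent differentials. By Sard's theorem, almost every $\lambda$ is a regular value of all the projections $Z_I\to\mathbb R^p$. At a common zero, let $I$ index a basis for the span of the $dg_j$. The covector $\sum c_j\,dg_j$ annihilates the tangent space of $Z_I$, and that space projects onto $\mathbb R^p$. If the $x$-part of the covector is zero, so is its $\lambda$-part. ∎

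**LEMMA 11.**

*(i) If a smooth function $G(x,\lambda)$ has order at most $q$ everywhere, then for almost every $\lambda$ so does $G(\cdot,\lambda)$.*

*(ii) Suppose a smooth function $F$ on $\mathbb R^p$ has order at most $q$ everywhere. For almost every $v\in\mathbb R^p$, and for all $y$, the function $t\mapsto F(y+tv)$ has order at most $pq$ at $0$.*

*(iii) For almost every linear $L:\mathbb R^N\to\mathbb R^{k+1}$, every fiber of $L|_{\mathcal M}$ has at most $k+1$ points.*

*Proof.* (i) Work in local coordinates, and apply Lemma 10 separately to each partial derivative of $G$. At $(x,\lambda)$, consider the nonzero derivatives of least total order. Choose one with the fewest differentiations in $\lambda$. If it has any, remove one of them. The resulting derivative $g$ satisfies $g=0$, $d_xg=0$ and $d_\lambda g\ne0$ at the point, which Lemma 10 excludes.

(ii) Put $g_j(y,v)=(v\cdot\nabla)^jF(y)$ and $w_j=d_yg_j$. Then $d_vg_0=0$, and $d_vg_j=jw_{j-1}$ for $j\ge1$. Suppose that $g_0,\dots,g_J$ vanish at $(y,v)$, where $J\ge p$. The $p+1$ vectors $w_{J-p},\dots,w_J$ satisfy a nontrivial linear relation. Let $j_0\ge J-p$ be its top index.

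For almost every $v$, Lemma 10 turns any relation $\sum c_jw_j=0$ into the relation $\sum jc_jw_{j-1}=0$. Repeating this gives a relation with each of the top indices $j_0,j_0-1,\dots,0$. Hence $w_0=\dots=w_{j_0}=0$. In other words, every first partial derivative of $F$ satisfies our supposition with $J-p$ in place of $J$.

The argument applies equally to all derivatives of $F$. Starting from $J=pq$ and using it $q$ times shows that every derivative of $F$ of order at most $q$ vanishes at $y$. This is a contradiction.

(iii) Apply Lemma 10 to the components of $L(x_i-x_1)$, on the manifold of distinct points $x_1,\dots,x_{k+2}\in\mathcal M$, with $L$ as the parameter. Suppose these points have the same image. Call a tuple of covectors $(\xi_i)$ on $\mathbb R^{k+1}$ *balanced* if $\sum\xi_i=0$ and each $\xi_i\circ L$ vanishes on the tangent space at $x_i$. A nonzero balanced tuple exists, because each of the $k+2$ projected tangent spaces has a nonzero annihilator, and $k+2$ covectors on $\mathbb R^{k+1}$ are dependent.

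For a balanced tuple, $\sum\xi_i(Lx_i)$ has zero differential in the points. By Lemma 10 it has zero differential in $L$, which means $\sum\xi_i\otimes x_i=0$. So $(\ell(x_i)\xi_i)$ is balanced for every affine function $\ell$. By repetition, it is balanced for every polynomial $\ell$. Taking a polynomial that vanishes at all the points but one shows that every $\xi_i$ is zero, a contradiction. ∎

## 10 Bounded Multiplicity

The *multiplicity* of a smooth map $g:\mathcal M\to\mathbb R^p$ at $x$ is the dimension of $\mathbb R[[u]]/I$. Here $u$ denotes local coordinates at $x$, and $I$ is generated by the Taylor series of the components of $g-g(x)$. If the multiplicity is $m<\infty$, then $I$ contains all monomials of degree $m$. We use three standard facts about this situation.

(F1) A generic choice of $k$ linear combinations of the components of $g$ has multiplicity at most $m^k$ at $x$. Indeed, its multiplicity equals the Samuel multiplicity of $I$ [14, Theorems 14.13, 14.14 and 17.11].

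(F2) Let $p=k$, and let the smooth germs $e_1,\dots,e_m$ represent a basis of $\mathbb R[[u]]/I$. Every smooth germ at $x$ has the form $\sum t_l(g)e_l$ with smooth $t_l$. This is Malgrange's preparation theorem [12]. The Taylor series of the $t_l$ are unique, since $\mathbb R[[u]]$ is free over the ring of power series in $g-g(x)$ [14, Theorem 23.1].

(F3) If $p=k$, the Jacobian determinant of $g$ is not in $I$ [2, Section 5.11]. Hence it has order less than $m$ at $x$.

Let $g:\mathcal M\to\mathbb R^k$, and let $X$ be a finite subset of a fiber of $g$, with multiplicities that sum to $m<\infty$. At each point of $X$ choose a basis as in (F2) that contains $1$, and extend its members by zero near the other points. This gives a nowhere vanishing vector $\mathbf e(x)$ of $m$ functions on a neighborhood $U$ of $X$. By (F2), after shrinking $U$, there are smooth matrix functions $T_i$ on $\mathbb R^k$ with $x_i\,\mathbf e(x)=T_i(g(x))\,\mathbf e(x)$ on $U$. Put
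$$H(z,\lambda,t)=\det\Big(tI-\sum_{i=1}^N\lambda_iT_i(z)\Big).$$
This is monic of degree $m$ in $t$, and
$$H(g(x),\lambda,\lambda\cdot x)=0\qquad(x\in U,\ \lambda\in\mathbb R^N).\tag{5}$$

**LEMMA 12.** *There is an $m_0=m_0(k)$ such that almost every linear map $\pi:\mathbb R^N\to\mathbb R^k$ has multiplicity at most $m_0$ at every point of $\mathcal M$.*

*Proof.* The condition is open and depends only on the kernel of $\pi$. We can therefore build $\pi$ by projecting along one random direction at a time. Down to dimension $2k+1$ the manifold almost surely stays embedded, so the multiplicity is $1$. At most $k+1$ further projections remain.

Suppose the current map $G:\mathcal M\to\mathbb R^p$, with $k<p\le2k+1$, has multiplicity at most $m$ everywhere. At a given point, choose $k$ linear forms on $\mathbb R^p$ as in (F1), and a further form $t$ independent of them. Equation (5), with $\lambda\cdot x=t(G(x))$, gives a smooth function $F$ on $\mathbb R^p$ that vanishes on $G(U)$ for a neighborhood $U$ of the point. It is monic in $t$ of degree at most $m^k$, so it has order at most $m^k$ everywhere. Finitely many such $U$ cover $\mathcal M$.

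Let $v$ satisfy Lemma 11(ii) for all these functions $F$. For $x\in U$, take coordinates $(y',t')$ centered at $G(x)$, with the $t'$-axis along $v$. Modulo $y'$, the function $F$ is $t'^j$ times a unit, for some $j\le pm^k$. Since $F\circ G=0$ near $x$, the ideal generated by $y'\circ G$ contains $(t'\circ G)^j$. Hence the projected map $y'\circ G$ has multiplicity at most $jm\le pm^{k+1}$. ∎

## 11 Type of a Generic Projection

We obtain (T1) by Kronecker's classical device of differentiating (5) in $\lambda_i$:
$$\partial_tH\cdot x_i=-\,\partial_{\lambda_i}H\qquad\text{at }(g(x),\lambda,\lambda\cdot x).\tag{6}$$
For (T3) we must bound the order of
$$G(x,\lambda)=\partial_tH(g(x),\lambda,\lambda\cdot x).$$

**LEMMA 13.** *After shrinking $U$, the function $G$ has order at most $m^2$ at every point of $U\times\mathbb R^N$.*

*Proof.* Fix $x^0\in X$. We show that for some $\lambda$, the function $G(\cdot,\lambda)$ has order at most $(m-1)^2$ at $x^0$. This suffices. For every $x$ close to $x^0$, some $x$-derivative of $G$ of order at most $(m-1)^2$ is then a nonzero polynomial in $\lambda$ of degree less than $m$. Such a polynomial has order less than $m$ at every $\lambda$.

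Assume $g(x^0)=0$, and pass to Taylor series. Let $\mathcal B$ be the product of the rings $\mathbb R[[u]]$ at the points of $X$. By (F2) it is free of rank $m$ over $\mathbb R[[z]]$, where $z=g$, and $H$ is the characteristic polynomial of multiplication by $\lambda\cdot x$.

By (F3), there is a line $u=\tau v$, in the local coordinates at $x^0$, on which $\det Dg$ has order less than $m$. Let $\mathbb K$ be the field of complex Puiseux series in $\tau$, and substitute $z=g(\tau v)$. The algebra $\mathcal B\otimes_{\mathbb R[[z]]}\mathbb K$ has dimension $m$ over the algebraically closed field $\mathbb K$. Its points are the solutions $u'$ of $g(u')=g(\tau v)$ whose entries have positive order in $\tau$, taken in the local coordinates at any point of $X$. The point $\tau v$ itself is simple, because $\det Dg(\tau v)\ne0$. Therefore
$$G(\tau v,\lambda)=\prod_{u'}\lambda\cdot\big(x(\tau v)-x(u')\big).$$
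Here $x(\cdot)$ is the Taylor series of the relevant local parametrization, and the product runs over the other $m-1$ points with multiplicity.

If $u'$ belongs to a point of $X$ other than $x^0$, the vector $x(\tau v)-x(u')$ has order $0$. Otherwise, write
$$0=g(u')-g(\tau v)=\big(Dg(\tau v)+O(u'-\tau v)\big)(u'-\tau v).$$
The matrix in parentheses is singular, so $\det Dg(\tau v)=O(u'-\tau v)$. Thus $u'-\tau v$ has order less than $m$. So does $x(\tau v)-x(u')$, which has the entries of $\tau v-u'$ among its own. For generic $\lambda$, each factor in the product therefore has order at most $m-1$, as required. ∎

*Proof of Theorem 2.2.* Additional coordinates can be ignored, so assume $d=k+1$ and write $Lx=(\pi x,\lambda\cdot x)$. Put $m=(k+1)m_0$ and $\mu=2m^2$. The set of maps of type $\mu$ is a projection of a Borel set of tuples $(L,\alpha,\beta,\gamma)$, so it is Lebesgue measurable. By Fubini's theorem, it suffices to treat almost every $\lambda$ for almost every $\pi$.

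Fix $\pi$ as in Lemma 12, such that Lemma 11(iii) holds for almost every $\lambda$. Let $g=\pi|_{\mathcal M}$. Every set $X$ of at most $k+1$ points in a fiber of $g$ has total multiplicity at most $m$. It gives a neighborhood $U_X$ and functions $H_X,G_X$ as in Lemma 13. The $(k+1)$-tuples lying in a common fiber of $g$, with repetitions allowed, form a compact set. So we can select finitely many $U_X$ such that every such tuple lies in one of them. By Lemma 11(i), for almost every $\lambda$ all the selected functions $G_X(\cdot,\lambda)$ have order at most $m^2$ everywhere.

Fix such a $\lambda$ for which the fibers of $L|_{\mathcal M}$ also have at most $k+1$ points. Every such fiber lies in a selected $U_X$. By compactness, the shadow is covered by finitely many open sets $W$ for which $\mathcal M\cap L^{-1}(W)$ lies in a selected $U_X$. On $W$, with coordinates $y=(z,t)$, put
$$\alpha_W=\partial_tH_X(z,\lambda,t),\qquad\beta_{W,i}=-\partial_{\lambda_i}H_X(z,\lambda,t).$$
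By (6), these functions satisfy (T1) over $W$, and $\alpha_W\circ L=G_X(\cdot,\lambda)$ has order at most $m^2$. Equation (5), with the $i$-th unit vector in place of $\lambda$, is a monic equation for $x_i$. Multiplying it by a power of $x_i$ gives (T2) over $W$, with coefficients that we call $\gamma_{W,ij}$.

Choose smooth functions $\psi_W\ge0$, compactly supported in $W$, whose sum is $1$ on the shadow. Set
$$\alpha=\sum_W\psi_W\alpha_W^2,\qquad\beta_i=\sum_W\psi_W\alpha_W\beta_{W,i},\qquad\gamma_{ij}=\sum_W\psi_W\gamma_{W,ij}.$$
These satisfy (T1) and (T2). The terms of $\alpha$ are nonnegative, so they cannot cancel, and $\alpha\circ L$ has order at most $2m^2=\mu$ everywhere. This is (T3). ∎

Theorems 2.1 and 2.2 together prove Theorem 1.1.

## 12 Extensions

**Nonlinear Measurements.** Let $F:\mathcal M\to\mathbb R^d$ be any smooth map, with $d\ge k+1$. Theorem 1.1 holds with $F+L$ in place of $L$, for almost every linear $L$. To see this, apply Theorem 2.2 to the graph $\{(F(x),x)\}\subset\mathbb R^{d+N}$. Almost every map $(y,x)\mapsto Ay+L'x$ has type $\mu(k)$ on the graph. By Fubini's theorem, we can fix an invertible $A$ for which this holds for almost every $L'$. Composing with $A^{-1}$ preserves the type, and the resulting shadow is $(F+A^{-1}L')(\mathcal M)$. Thus any $k+1$ smooth measurements suffice after an arbitrarily small generic perturbation.

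**Unknown Sampling Radius.** In two common models, $\varepsilon$ need not be supplied. Suppose the input is the list of projections of $n$ points that form an $(\varepsilon',\delta')$-sampling of $\mathcal M$ in the sense of [7], with $\varepsilon'/\delta'$ bounded. By packing, the covering radius is $O(n^{-1/k})$. Hence $\varepsilon=n^{-1/(2k)}$ is a valid input for all large $n$. The same choice is valid with probability tending to $1$ if the points are drawn independently from a distribution on $\mathcal M$ whose density is bounded away from zero.

We have not tried to optimize $\mu(k)$, $E$ or $\varepsilon_0$. It remains open how dense a sample of a singular shadow must really be.

## References

[1] E. Aamari and C. Levrard. Stability and minimax optimality of tangential Delaunay complexes for manifold reconstruction. *Discrete Comput. Geom.*, 59 (2018), 923–971.

[2] V. I. Arnold, S. M. Gusein-Zade and A. N. Varchenko. *Singularities of Differentiable Maps, Volume I*. Birkhäuser, 1985.

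[3] K. Barański, Y. Gutman and A. Śpiewak. A probabilistic Takens theorem. *Nonlinearity*, 33 (2020), 4940–4966.

[4] S. Basu, R. Pollack and M.-F. Roy. *Algorithms in Real Algebraic Geometry*, 2nd edition. Springer, 2006.

[5] J.-D. Boissonnat, F. Chazal and M. Yvinec. *Geometric and Topological Inference*. Cambridge University Press, 2018.

[6] J.-D. Boissonnat and A. Ghosh. Manifold reconstruction using tangential Delaunay complexes. *Discrete Comput. Geom.*, 51 (2014), 221–267.

[7] S.-W. Cheng, T. K. Dey and E. A. Ramos. Manifold reconstruction from point samples. *Proc. 16th ACM-SIAM Sympos. Discrete Algorithms*, (2005), 1018–1027.

[8] H. Federer. Curvature measures. *Trans. Amer. Math. Soc.*, 93 (1959), 418–491.

[9] C. Fefferman, S. Ivanov, Y. Kurylev, M. Lassas and H. Narayanan. Reconstruction and interpolation of manifolds I: The geometric Whitney problem. *Found. Comput. Math.*, 20 (2020), 1035–1133.

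[10] T. Gaffney and L. Wilson. Equivalence of generic mappings and $C^\infty$ normalization. *Compositio Math.*, 49 (1983), 291–308.

[11] J. Giesen and U. Wagner. Shape dimension and intrinsic metric from samples of manifolds. *Proc. 19th Ann. Sympos. Comput. Geom.*, (2003), 329–337.

[12] B. Malgrange. *Ideals of Differentiable Functions*. Oxford University Press, 1966.

[13] J. N. Mather. Generic projections. *Ann. of Math.*, 98 (1973), 226–245.

[14] H. Matsumura. *Commutative Ring Theory*. Cambridge University Press, 1986.

[15] J. Milnor and J. Stasheff. *Characteristic Classes*. Princeton University Press, 1974.

[16] T. Sauer, J. A. Yorke and M. Casdagli. Embedology. *J. Statist. Phys.*, 65 (1991), 579–616.

[17] F. Takens. Detecting strange attractors in turbulence. *Lecture Notes in Math.*, 898 (1981), 366–381.

[18] R. Tinarrage. Recovering the homology of immersed manifolds. *Discrete Comput. Geom.*, 69 (2023); arXiv:1912.03033.
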